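# The Price of Forgetting: A Necessary Condition for Adaptive Optimizers, Matching Bounds, and Mini-Batch Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Shen, Zou and Liu proved two facts about Adam. With a constant second-moment parameter $\theta$, their error bound contains a residual of order $(1-\theta)^{1/4}$. With $1-\theta$ of order $1/T$, mini-batching accelerates Adam linearly without any retuning of the learning rate. We show that the residual is the price of this adaptivity, and that it is not specific to Adam. We consider general deterministic optimizers, with arbitrary schedules, that forget a gradient after $M$ steps and obey mild restrictions on their steps. If such an optimizer matches tuned SGD at every noise level $\sigma$ up to a residual $\delta\sigma$, then $\delta=\Omega(M^{-1/4})$. This is much larger than the statistical error $M^{-1/2}$ of $M$ samples, and a scalar form of Adam attains it up to a logarithm. For the Adam-type class we determine, up to logarithms, the whole trade-off between memory, low-noise error and high-noise error. In particular, linear speedup over the full range of batch sizes requires memory proportional to the horizon.

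## 1. Introduction

We study the non-convex stochastic problem

$$\min_x\ f(x)=\mathbb E_\xi\big[\tilde f(x,\xi)\big],\tag{1}$$

where $f$ is $L$-smooth, the initial gap is at most $\Delta$, and stochastic gradients have variance at most $\sigma^2$. After $T$ steps, tuned SGD has average gradient norm of order

$$\mathcal R(\sigma)=\varepsilon_*+\sqrt{\sigma\varepsilon_*},\qquad \varepsilon_*=\sqrt{L\Delta/T},\tag{2}$$

and this is minimax optimal (Ghadimi and Lan, 2013; Arjevani et al., 2023). A mini-batch of size $s$ replaces $\sigma$ by $\sigma/\sqrt s$. This gives linear speedup until the critical batch size $s_*=\sigma^2/\varepsilon_*^2$, provided that the learning rate of SGD is retuned for each $s$.

Adaptive methods are meant to make such retuning unnecessary. Adam (Kingma and Ba, 2015) keeps the moving averages

$$m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2,\tag{3}$$

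and steps along $-m_t/\sqrt{v_t}$. Chen et al. (2022) proved linear speedup for Adam with a learning rate independent of $s$. Their theorem takes $1-\theta_t$ of order $1/T$, so that almost nothing is forgotten. For the constant $\theta$ used in practice, their bound retains a term of order $(1-\theta)^{1/4}$. They suggested that the moving-average parameter is the real source of Adam's trouble, rather than a non-monotone learning rate or the correlation between $v_t$ and $g_t$.

An upper bound for one algorithm cannot settle this. Could a better optimizer forget quickly, adapt to the noise, and have a smaller residual or none at all? We show that it cannot. The contributions are as follows.

1. We prove a lower bound for general optimizers with memory $M$. It relates their error at high noise to their error at low noise (Theorem 1).
2. We deduce that a noise-adaptive guarantee must contain a residual of order $\sigma M^{-1/4}$ (Corollary 1).
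3. We match both statements, up to logarithms, by Adam without momentum, with a scalar second moment and an optional additive constant in the learning rate (Theorem 2).
4. We obtain a necessary condition for linear speedup without retuning. An Adam-type optimizer with memory $M$ covers only a factor $O(M)$ of batch sizes below $s_*$ (Corollary 2). We also find the best rate available with less memory (Corollary 3).

Section 2 defines the optimizers and reviews earlier work. Section 3 gives the lower bound. Section 4 gives the upper bound and the consequences for mini-batching. The appendices contain all proofs.

## 2. Related Work

### 2.1 Generic Optimizers with Finite Memory

Fix $L$, $\Delta$ and $T$. Throughout, $T$ exceeds an absolute constant. Vectors are sequences with finitely many nonzero entries, so an optimizer works in every dimension. An *optimizer* starts at $x_1=0$ and sets

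$$x_{t+1}=x_t-u_t,\qquad u_t=U_t(g_1,\dots,g_t).$$

The maps $U_t$ are deterministic and may depend on $L$, $\Delta$ and $T$.

Put $g_i=0$ for $i\le0$ and $G_{t,k}=\max_{t-M<i\le t}|g_{i,k}|$. A *window optimizer* with length $M$ and constant $B\ge1$ satisfies:

- **(R1)** $u_t$ depends only on $t$ and $g_{t-M+1},\dots,g_t$.
- **(R2)** $|u_{t,k}|\le B(\varepsilon_*+G_{t,k})/L$, and $u_{t,k}=0$ if $G_{t,k}=0$.
- **(R3)** If $g_{t-M+1}=\dots=g_t$, then $\langle u_t,g_t\rangle\ge0$.

Restriction (R2) allows steps $B$ times as long as those of gradient descent or of tuned normalized descent. Restriction (R3) forbids moving uphill when the whole window shows the same gradient.

We call a window optimizer *Adam-type* if each $u_{t,k}$ is a nonnegative linear combination of $g_{t-M+1,k},\dots,g_{t,k}$. The coefficients may depend arbitrarily on $t$, $k$ and the entire window. This property implies (R3).

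The next definition also covers exponential forgetting.

**Definition 1.** An optimizer *has memory $M$* if there is a window optimizer of length $M$ whose iterates stay within $\varepsilon_*/(LT)$ of its own on every gradient sequence with $\max_t\|g_t\|\le T^2\varepsilon_*$. It inherits the constant $B$, and the property of being Adam-type, from that window optimizer.

**Remark 1.** Consider Adam with an offset, $u_t=\alpha_tm_t/\sqrt{v_t+\epsilon^2}$, where $m_0=v_0=0$, $\beta_t,\theta_t\le\gamma<1$ and $0\le\alpha_t\le B\epsilon/L$. If all gradients have norm at most $G$, discarding those older than $M$ steps changes $u_t$ by at most $(B/L)\gamma^MG(1+G^2/\epsilon^2)$. So Adam is Adam-type with memory

$$M=O\!\left(\frac{\log\big(BT(1+\varepsilon_*/\epsilon)\big)}{1-\gamma}\right).$$

The same truncation applies to momentum SGD and to scalar, blockwise or delayed second moments. AdaGrad and AMSGrad do not forget.

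### 2.2 Convergence Conditions for Adam

Reddi et al. (2018) showed that Adam can fail to converge. The known remedies include monotone learning rates (Reddi et al., 2018), large batches (Zaheer et al., 2018), decorrelation (Zhou et al., 2019; Taniguchi et al., 2024), and $\theta_t$ close to one (Zou et al., 2019; Chen et al., 2022; Wang et al., 2023; Zhang et al., 2026). Ward et al. (2019) proved that AdaGrad-Norm adapts to the noise level.

Further limitations of particular adaptive methods appear in Dereich and Jentzen (2024), Crawshaw and Liu (2025), Heilman and Mohanty (2026) and Kim (2026). These results do not say what a different update rule with the same memory could achieve.

### 2.3 Lower Bounds

The bounds of Carmon et al. (2020) and Arjevani et al. (2023) concern one known noise level, where memoryless SGD is already optimal. Carmon and Hinder (2024), Attia and Koren (2024) and Khaled and Jin (2024) study the cost of unknown parameters without restricting memory. Trade-offs such as that of Blanchard (2024) limit the number of stored bits. We allow unlimited storage and limit the age of what is stored.

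Our construction borrows three devices:

- Rare samples that conceal a mean go back to Bahadur and Savage (1956). They also drive the stochastic example of Reddi et al. (2018).
- Drori and Shamir (2020) used smooth steps in fresh coordinates to raise the objective along the path of SGD.
- The last stage uses the chain function of Carmon et al. (2020) with the oracle of Arjevani et al. (2023).

The new part is to show that speed at low noise forces a general forgetful optimizer to climb, and that it can then be led onto the chain with no way back.

## 3. A Lower Bound for Optimizers That Forget

Write $\mathbb E_t$ for expectation given the past. A *problem with noise level $\sigma$* satisfies:

- **(A1)** $f$ depends on finitely many coordinates and $f(0)-\inf f\le\Delta$.
- **(A2)** $\nabla f$ is $L$-Lipschitz.
- **(A3)** $\mathbb E_tg_t=\nabla f(x_t)$.
- **(A4)** $\mathbb E_t\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.

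As in Chen et al. (2022), the *error* is $\mathbb E\|\nabla f(x_\tau)\|$ with $\tau$ uniform on $\{1,\dots,T\}$. Let $\mathcal E(\sigma)$ be its supremum over problems with noise level $\sigma$.

These assumptions let the law of the noise depend on the past. We call a problem *i.i.d.* if $g_t=\nabla\tilde f(x_t,\xi_t)$ for independent samples $\xi_t$ in (1). We call an optimizer *responsive* if every coordinate stays at zero until it first receives a nonzero gradient entry, and moves at that step. With positive learning rates, SGD and Adam with an offset are continuous and responsive.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let an optimizer have memory $M$ and constant $B$. Let $E\ge\max\{\varepsilon_*,\mathcal E(\varepsilon_*)\}$ and $\varepsilon_*\le\sigma\le\sqrt{L\Delta/B}$. Define*

$$\mu=\min\left\{\frac{\sigma}{\sqrt M},\Big(\frac{\sigma^2\varepsilon_*^2}{E}\Big)^{1/3}\right\},\qquad \Lambda=1+\log\frac{BE}{\varepsilon_*},\qquad \mathcal B=\sqrt{\sigma\varepsilon_*}\Big(1+\frac{\mu}{\Lambda E}\Big)^{1/4}.$$

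*(a) If the optimizer is Adam-type, then $\mathcal E(\sigma)\ge c\,\mathcal B$.*

*(b) In general, $\mathcal E(\sigma)\ge c\min\big\{\mathcal B,\sqrt{L\Delta/(BM)}\big\}$.*

*If the optimizer is continuous and responsive, both statements remain true when $\mathcal E$ is defined using i.i.d. problems only.*

**Remark 2.** (i) When $\mu/(\Lambda E)$ exceeds an absolute constant, the optimizer in our construction starts at a global minimizer. With constant probability, every iterate in the last three quarters of the run has a gradient of at least the stated order.

(ii) The hard problem has dimension $O(T)$. Its i.i.d. version has dimension exponential in $T$.

### 3.1 Proof Sketch of Theorem 1

Take $L=1$ and $\Delta=T$, and ignore constants and $\Lambda$.

*The optimizer must move.* To have error $E$ at low noise, it must travel a distance $T/E$ down a constant slope of order $E$. Its average speed is therefore $1/E$ when its window shows that slope.

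*The oracle can make it climb.* With variance $\sigma^2$, an unbiased oracle can conceal a true slope $\sigma/\sqrt M$ for several windows in a row. We show the downhill gradient while the true function rises with slope $\mu$ onto a plateau. Once the optimizer has forgotten this coordinate, it cannot undo the climb. Repeating in fresh coordinates raises $f$ by $H\approx T\mu/E$, whatever the optimizer does when the concealment fails. The second entry in the definition of $\mu$ comes from the smoothness of these ramps.

*The descent is slow.* A noiseless slope then leads the optimizer onto a chain of depth $H$. On the chain, the gradient norm stays above $(\sigma^2H/T)^{1/4}$. In effect, forgetting has replaced the gap $\Delta$ by $\Delta\mu/E$.

### 3.2 Discussion of Theorem 1

**Corollary 1 (The residual is unavoidable).** *Suppose that an optimizer with memory $M$ and constant $B$ satisfies*

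$$\mathcal E(\sigma)\le A\,\mathcal R(\sigma)+\delta\sigma\qquad\text{for all }0\le\sigma\le\sqrt{L\Delta}.\tag{4}$$

*There are $c',C'>0$, depending only on $A$ and $B$, such that*

$$\delta\ge c'M^{-1/4}\qquad\text{whenever }T\ge C'M^{3/2}.$$

*For an Adam-type optimizer, $T\ge C'M$ suffices.*

This confirms the diagnosis of Chen et al. (2022) in a precise sense. Decorrelation can remove the bias of Adam, but it cannot remove the last term of (4). A method with a smaller residual must lose more than a constant factor in the first term. For example, the bound for normalized momentum has residual $\sigma/\sqrt M$, together with a lag term that grows with $M$ (Cutkosky and Mehta, 2020).

Corollary 1 concerns guarantees that hold across noise levels. Its proof uses $\sigma$ of order $\sqrt M\varepsilon_*$. For a fixed $\sigma$ and $T\to\infty$, the price can instead be paid as a slower rate, which Corollary 3 determines.

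## 4. Matching Upper Bounds and Mini-Batch Acceleration

### 4.1 Convergence Analysis for Scalar Adam

**Algorithm 1.** Set $v_0=0$. For $t=1,\dots,T$, let

$$v_t=\theta v_{t-1}+(1-\theta)\|g_t\|^2,\qquad x_{t+1}=x_t-\Big(\eta+\frac{\alpha}{\sqrt{v_t+\varepsilon_*^2}}\Big)g_t.$$

For $\eta=0$ this is Adam with $\beta_t=0$ and one shared second moment, that is, the norm version of RMSProp. A positive $\eta$ bounds the learning rate from below, as in AdaBound (Luo et al., 2019). For the parameters used below, Remark 1 shows that Algorithm 1 is Adam-type with $B=2$ and memory $O(\log T/(1-\theta))$.

**Theorem 2.** *Let $(\log T)/T\le1-\theta\le1/2$. The following hold with an absolute constant $C$.*

*(a) With $\eta=0$ and $\alpha=\varepsilon_*/L$, for all $\sigma\le\sqrt{L\Delta}$,*

$$\mathcal E(\sigma)\le C\,\mathcal R(\sigma)+C\sigma(1-\theta)^{1/4}.$$

*(b) Let $E\ge\varepsilon_*$ and $\varepsilon_*\le\sigma\le\sqrt{L\Delta}$. Define $\mu$ as in Theorem 1, with $1/(1-\theta)$ in place of $M$. With $\alpha=\varepsilon_*^2/(LE)$ and $\eta=\frac{\varepsilon_*}{4L\sigma}\sqrt{1+\mu/E}$,*

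$$\mathcal E(\varepsilon_*)\le CE,\qquad \mathcal E(\sigma)\le C\sqrt{\sigma\varepsilon_*}\,(1+\mu/E)^{1/4}.$$

For $C\log T\le M\le T$, take $1-\theta$ of order $(\log T)/M$. Part (a) then matches Corollary 1 up to a factor $(\log T)^{1/4}$. Part (b) matches Theorem 1(a) up to logarithmic factors, for all admissible $E$ and $\sigma$.

### 4.2 Consequences for Mini-Batch Acceleration

With $s$ samples per step, or $s$ workers and a parameter server, the guarantee implied by the variance bound is $\mathcal E(\sigma/\sqrt s)$. Recall that $s_*=\sigma^2T/(L\Delta)$.

**Corollary 2 (Necessary condition for linear speedup).** *Let an Adam-type optimizer have memory $M$ and constant $B$. Let $B\sigma^2\le L\Delta$ and $1\le s\le s_*$. If $\mathcal E(\sigma/\sqrt{s'})\le A\,\mathcal R(\sigma/\sqrt{s'})$ for both $s'=s$ and $s'=s_*$, then*

$$M\ge c'\,s_*/s,$$

*where $c'>0$ depends only on $A$ and $B$.*

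For $s=1$ this reads $M\ge c'\sigma^2T/(L\Delta)$. So memory proportional to the horizon, as in the mini-batch theorem of Chen et al. (2022), is needed by every Adam-type optimizer that covers the full range. Conversely, the residual in Theorem 2(a) is absorbed by $\mathcal R$ throughout $[s,s_*]$ once $1-\theta\le s/s_*$.

**Corollary 3 (Best rate with shorter memory).** *Fix $L$, $\Delta$, $B\ge2$, $0<\sigma\le\sqrt{L\Delta/B}$ and $0<r\le1$. Among Adam-type optimizers with memory $\lceil T^r\rceil$ and $\mathcal E(\varepsilon_*)=O(T^{-1/2})$, the best possible order of $\mathcal E(\sigma)$ is, up to logarithms,*

$$T^{-1/6}\quad\text{if }r\le1/3,\qquad\qquad T^{-(1+r)/8}\quad\text{if }r\ge1/3.$$

Memory below $T^{1/3}$ does not improve the exponent, and the optimal rate $T^{-1/4}$ appears only at $r=1$. For comparison, Chen et al. (2022) obtain $T^{-r/4}$, up to logarithms, when $1-\theta_t$ has order $t^{-r}$.

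## 5. Conclusions

The residual $(1-\theta)^{1/4}$ reflects a general limit on adapting to noise with finite memory, and scalar Adam reaches that limit up to a logarithm. For Adam-type optimizers, the full trade-off is determined up to logarithms.

Our lower bound does not cover internal randomization, updates that read the position $x_t$, or procedures that store an early iterate and return it later. We have not determined whether the second entry of the minimum in Theorem 1(b) is necessary.

## Appendix A. Key Lemmas for Theorem 1

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. The vector $e_k$ is the unit vector of coordinate $k$.

### A.1 Reduction to window optimizers

**Lemma 1.** *Let $\mathcal A$ have memory $M$, with window optimizer $\tilde{\mathcal A}$. Consider a problem with noise level $\sigma'$ whose oracle has finitely many outcomes at each step, all of norm at most $T^2\varepsilon_*$. Let $\mathrm{err}$ be the error of $\tilde{\mathcal A}$ on it. Then the same $f$ has an oracle with variance at most $\sigma'^2+18\varepsilon_*^2/T$ on which $\mathcal A$ has error at least $\mathrm{err}/2-\varepsilon_*/T$. If $\mathcal A$ is continuous and responsive, the new problem can be taken i.i.d.*

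*Proof.* The histories of $\tilde{\mathcal A}$ form a finite tree. At a node $\nu$, let $\tilde x_\nu$ be the iterate and $\tilde g_\nu$ the last gradient. Give each non-root node its own unused coordinate, with unit vector $e_\nu$. Let $x_\nu$ be the iterate of $\mathcal A$ when it is fed $\tilde g_{\nu'}+\zeta e_{\nu'}$ for the nodes $\nu'$ on the path to $\nu$.

In general take $\zeta=0$. In the continuous and responsive case take $0<\zeta\le\varepsilon_*/T$ sufficiently small. Either way, $\|x_\nu-\tilde x_\nu\|\le2\varepsilon_*/(LT)$ at every node.

At node $\nu$, the new oracle draws a child $\nu'$ with the original probabilities, and an independent $\iota\sim\mathrm{Bernoulli}(1/(2T))$. It returns

$$g=\tilde g_{\nu'}+\zeta e_{\nu'}+2T\iota\,d,\qquad d=\nabla f(x_\nu)-\nabla f(\tilde x_\nu)-\zeta e_{\nu'}.$$

Here $\|d\|\le3\varepsilon_*/T$, and

$$g-\nabla f(x_\nu)=\big(\tilde g_{\nu'}-\nabla f(\tilde x_\nu)\big)+(2T\iota-1)d.$$

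This gives unbiasedness and the variance bound. After the first $\iota=1$, the oracle may return exact gradients. With probability at least $1/2$, independently of the draws of children, every $\iota$ is zero. On that event $\mathcal A$ visits the points $x_\nu$, which gives the error bound.

In the responsive case the points $x_\nu$ are distinct. Indeed, if $\nu\ne\nu'$ and $\nu$ is at least as deep as $\nu'$, then $x_\nu$ has a nonzero $e_\nu$-coordinate and $x_{\nu'}$ does not. Let $\xi$ consist of $\iota$ and a draw of a child at every non-terminal node. Let $n_\nu(\xi)=g-\nabla f(x_\nu)$ be the resulting noise at $\nu$. Set

$$\tilde f(x,\xi)=f(x)+\sum_\nu\big\langle n_\nu(\xi),\Pi(x-x_\nu)\big\rangle,\qquad \Pi(y)=\big(1-\|y\|^2/\varrho^2\big)_+^2\,y,$$

with $\varrho$ so small that the summands have disjoint supports. The Jacobian of $\Pi$ has norm at most one and is the identity at zero. Hence $\nabla\tilde f$ is unbiased, obeys the same variance bound everywhere, and reproduces the oracle above at each $x_\nu$. ∎

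### A.2 The chain

We use the function $F_K:\mathbb R^K\to\mathbb R$ of Carmon et al. (2020). By Lemma 2 of Arjevani et al. (2023), it has the following properties:

- It is $152$-smooth, and $\|\nabla F_K\|_\infty\le23$.
- $\|\nabla F_K(z)\|>1$ whenever $z_K=0$.
- If $z_i=0$ for all $i>j$, then $\partial_iF_K(z)=0$ for all $i>j+1$.

Also $|F_K|\le12K$, since each of its $K$ defining summands is at most $e\sqrt{2\pi e}$ in absolute value.

For $h>0$ put

$$q=\min\{1,(46h/\sigma)^2\},\qquad K=\lceil2qT\rceil,\qquad Z(z)=152h^2\Big(F_K\big(\tfrac{z}{152h}\big)-12K\Big).$$

Then $Z$ is $1$-smooth, $\|\nabla Z\|_\infty\le23h$, and $\|\nabla Z(z)\|>h$ if $z_K=0$. Moreover $-Z_*\le Z\le0$, where

$$Z_*=3648Kh^2\le C\big(h^4T/\sigma^2+h^2\big).\tag{5}$$

Suppose that $\nabla_zf=\omega\nabla Z$ for a scalar function $\omega$ with values in $[0,1]$. Let $j$ be the last nonzero index of $z$, with $j=0$ if $z=0$. The *chain oracle* returns $\nabla f$ with its $z_{j+1}$-entry, if there is one, multiplied by an independent $\mathrm{Bernoulli}(q)/q$ variable.

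**Lemma 2.** *The chain oracle is unbiased and has variance at most $\sigma^2/4$. Suppose that a window optimizer has so far received only zero entries in the coordinates $z$, and that the chain oracle is used from now on. Then, with probability at least $1/2$, $z_K=0$ up to time $T$.*

*Proof.* The variance is at most $(23h)^2(1-q)/q\le\sigma^2/4$. By (R2), the largest index that has received a nonzero entry grows only at a Bernoulli success, and then by at most one. By Markov's inequality, the probability of $K$ or more successes is at most $qT/K\le1/2$. ∎

### A.3 Units and parameters

Theorem 1 is invariant under rescaling $x$ and $f$. Choose units with $\Delta=T$ and $L=L_0$, where $L_0\ge1$ is the absolute constant found in Appendix B, Step 2. Then $\varepsilon_*=\sqrt{L_0}$, $B\sigma^2\le L_0T$, and (R2) implies $|u_{t,k}|\le B(1+G_{t,k})$.

From now on we work with the window optimizer. Lemma 1 with $\sigma'=0$ shows that its error is at most $3E$ on every noiseless problem with gradients bounded by $T$. Put $a=12E$. It follows that:

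**(∗)** On every such problem, $\|\nabla f(x_t)\|<a$ for some $t\le T/4+1$.

We fix absolute constants in the order $c_1$ (small), $c_2$ (small), $C_1$ (large). Put $\lambda=c_1\mu$. The main case is

$$\lambda\ge C_1a\Lambda,\tag{6}$$

which we assume until the last step of Appendix B. Define

$$n=\max\{M,\lceil32a\lambda\rceil\},\qquad R=\frac{T}{8a},\qquad b_0=2Ba.$$

We have $M\mu^2\le\sigma^2$ and $E\mu^3\le L_0\sigma^2$. So a small $c_1$ ensures

$$n\lambda^2\le\frac{\sigma^2}{10^4L_0},\qquad\text{and hence}\qquad Bn\lambda^2\le\frac{T}{10^4},\qquad nb_0\le\frac{R}{100}.\tag{7}$$

A coordinate whose gradient entries are bounded by $a$ moves at most $b_0$ per step.

### A.4 Motion under a constant gradient

Let $W_k(t)$ be the value of coordinate $k$ after $t$ steps with the constant input $-ae_k$.

**Lemma 3.** *There exist a length $\ell$ with $\lambda\le\ell\le3nBa$, an integer $N\ge2$ with $N\ell\ge cT/(a\Lambda)$, disjoint time blocks $I_1<\dots<I_N$ of length $4n$, subintervals $J_i\subset I_i$, and an infinite set $\mathcal K$ of coordinates with the following properties.*

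*(i) Within $I_i$, at least $M$ steps precede $J_i$ and at least $M$ steps follow it.*

*(ii) Let $k\in\mathcal K$. If the input is $-ae_k$ on $J_i$ and zero on the rest of $I_i$, then coordinate $k$ changes by at least $2\ell$ in absolute value between the start of $J_i$ and the end of $I_i$.*

*(iii) $W_k(t)\le1.1R$ for all $k\in\mathcal K$ and $t\le\max I_N+M$.*

*Proof.* Fix $k$. Consider the function of $x_k$ whose derivative is $-a$ on $(-\infty,R]$, increases linearly to zero on $[R,R+a]$, and then vanishes. Its gap is $T/8+a^2/2\le T$. By (∗), there is a first time $t_R\le T/4$ with $W_k(t_R)>R$. Put $m=\lceil t_R/n\rceil$. By (7), $m\ge100$.

For $i<j$, let $D(i,j)$ be the total displacement of coordinate $k$ when the input is $-ae_k$ during $(in,jn]$ and zero otherwise. Use (R1) and $n\ge M$ to split it into three parts:

- Steps in $(in,in+M)$ depend only on $i$.
- Steps in $[in+M,jn]$ contribute $W_k(jn)-W_k(in+M-1)$.
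- Steps in $(jn,jn+M)$ depend only on $j$.

All other steps vanish by (R2). Thus $D(i,j)=Q_j-Q_i'$ for numbers $Q_j,Q'_i$ with $|Q_j-W_k(jn)|\le Mb_0$.

For $2\le i\le m-1$, let $d_i=\max\{|D(i-1,i)|,|D(i-1,i+1)|\}$. Then $|Q_{i+1}-Q_i|/2\le d_i\le3nb_0$, so

$$\sum_id_i\ge\frac{Q_m-Q_2}{2}\ge\frac{R-5nb_0}{2}\ge\frac{T}{32a}.$$

There are at most $T/(4n)$ indices. Those with $d_i<n/(16a)$ therefore contribute at most $T/(64a)$.

Group the remaining indices by their residue modulo $4$ and by the interval $[2\ell,4\ell)$ containing $d_i$, where $\ell=2^jn/(32a)$ for an integer $j\ge0$. There are at most $C\Lambda$ groups. Some group, of size $N$, satisfies $N\ell\ge cT/(a\Lambda)$, and its $\ell$ lies between $\lambda$ and $3nBa$. By (6) and (7), $N\ge2$ when $C_1$ is large.

For each index $i$ in this group take the block $((i-2)n,(i+2)n]$. As its subinterval take whichever of $((i-1)n,in]$ and $((i-1)n,(i+1)n]$ attains $d_i$. This gives (i) and (ii). The last block ends by time $t_R+2n$, so (iii) follows from (7).

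Finally, there are only finitely many possible choices of $\ell$, blocks and subintervals. Infinitely many coordinates $k$ share the same choice. ∎

**Lemma 4.** *Suppose that from time $t_0$ on, a coordinate $w$ moves at most $b$ per step, and the input is one fixed negative multiple of $e_w$ whenever $w\in[w^*-Mb,w^*)$. If $w_{t_0}\ge w^*$, then $w_t\ge w^*-Mb$ for all $t\ge t_0$.*

*Proof.* Suppose that $t+1$ is the first time below $w^*-Mb$, and let $t'\le t$ be the last time with $w_{t'}\ge w^*$. The step bound gives $t-t'\ge M$. So the last $M$ inputs at time $t$ all equal the fixed vector. By (R3), $w_{t+1}\ge w_t$, a contradiction. ∎

## Appendix B. Proof of Theorem 1

Assume (6), and take the objects from Lemma 3. Set

$$H=\frac{\lambda\ell N}{8},\qquad h=c_2\min\left\{\Big(\frac{\sigma^2\lambda}{a\Lambda}\Big)^{1/4},\sqrt{\frac{T}{BM}}\right\},\qquad S=4BMh.$$

For an Adam-type optimizer, omit the second entry of the minimum and take $S=0$.

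Lemma 3 gives $H\ge cT\lambda/(a\Lambda)$. Since $N\le T/n$, it also gives $H\le TBa\lambda\le T^2$. By (7), $\sigma^2\ge a\lambda^3$ and $T/(BM)\ge\lambda^2$, so both entries of the minimum are at least $C_1a$. The first entry is at most $\sigma\le\sqrt{L_0T}$. Using (5), and choosing $c_2$ small and then $C_1$ large, we obtain

$$h\ge a,\qquad H\ge10T,\qquad Z_*\le H/4,\qquad hS+h^2\le T/2,\qquad S\le R/2.\tag{8}$$

Choose distinct coordinates $y_0,y_1,\dots,y_N,w$ in $\mathcal K$, and $K$ further coordinates $z$.

**Step 1: a noiseless comparison run.** Put $R_1=2R+h-a$ and $R_2=R_1+S$. For $\bar S\ge0$, let $\pi_{\bar S}$ equal $a$ on $[-R,2R]$, equal $h$ on $[R_1,R_1+\bar S]$, and vanish outside $[-R-a,R_1+\bar S+h]$, with linear interpolation in between. It is $1$-Lipschitz and has integral $3aR+h\bar S+h^2$.

Run the optimizer with exact gradients on the function $-\int_0^w\pi_S$, whose gap is at most $T$. Call the iterates $\bar w_t$. They stay at or above $-S$. In general this follows from Lemma 4 with $b=4Bh$. For an Adam-type optimizer it holds because all gradient entries are nonpositive.

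The slope has magnitude at least $a$ on $[-R,R_2]$. By (∗), there is a first time $t_1\le T/4+1$ with $\bar w_{t_1}>R_2$.

Let $t^*=\max I_N$. By Lemma 3(iii), $\bar w_t\in[-R/2,1.1R]$ for $t\le t^*+M+1$. The inputs at these times are $-ae_w$.

Let $\hat w$ be the displacement after $t^*+M$ steps when the input is zero up to time $t^*$ and $-ae_w$ afterwards. Define

$$r_0=\bar w_{t^*+M+1}-\hat w,\qquad r=w+r_0.$$

Since $|\hat w|\le Mb_0\le R/100$, we have $r\in(-R,2R)$ whenever $|w|\le Mb_0$.

**Step 2: the objective.** Let $\psi$ vanish on $(-\infty,0]$, equal $2x^2$ on $[0,\frac12]$, equal $1-2(1-x)^2$ on $[\frac12,1]$, and equal $1$ afterwards. Then $0\le\psi'\le2$, and $\psi'$ is $4$-Lipschitz. With $S'=Z_*/h$, define

$$P=\lambda\ell\sum_{j=1}^N\psi(|y_j|/\ell),$$

$$\Gamma=-\int_{r_0}^{r}\pi_{S+S'}+\psi\Big(\frac{r-R_2}{S'}\Big)Z(z)+\big(1-\psi(|y_0|/\ell)\big)a^2\sin(w/a),$$

$$f=P+\psi(P/H-1)\,\Gamma.$$

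The last term of $\Gamma$ cancels the slope at $w=0$ until $y_0$ has been moved. In particular, $\Gamma$ and $\nabla\Gamma$ vanish when $y_0$, $w$ and $z$ are zero.

By (8), $|\Gamma|\le T+2Z_*+a^2\le H$. The factor $\psi(P/H-1)$ vanishes unless $P>H$. Hence $f\ge0=f(0)$, which gives (A1).

For (A2), note that $P$ is $4$-smooth because $\lambda\le\ell$, and that $0\le P\le8H$. The function $\Gamma$ is $C$-smooth by the product rule, because

$$a\le\ell,\qquad Z_*/S'^2\le1,\qquad \|\nabla Z\|/S'\le23\sqrt K\,h^2/Z_*\le1.$$

A $C$-smooth function with oscillation $O(H)$ has gradient norm $O(\sqrt H)$, and this applies to $P$ and $\Gamma$. So $\psi(P/H-1)$ has gradient norm $O(H^{-1/2})$ and smoothness constant $O(1/H)$. By the product rule again, $f$ is $L_0$-smooth for an absolute $L_0$ that does not depend on $c_1,c_2,C_1$. Also $\|\nabla f\|\le C\sqrt H\le CT$.

**Step 3: the climb.** Put $p=1/(40n)$. We say that the oracle *shows* a vector $\bar g$ if it returns

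$$g_t=\bar g+\frac{\xi_t}{p}\big(\nabla f(x_t)-\bar g\big),$$

where the $\xi_t$ are independent $\mathrm{Bernoulli}(p)$ variables. This is unbiased. Whenever we use it, $\|\nabla f(x_t)-\bar g\|\le3\lambda$. By (7), the variance is then at most $360n\lambda^2\le\sigma^2/4$. Call a block *quiet* if all its $\xi_t$ are zero. Each block is quiet with probability at least $0.9$.

Call $y_j$ *finished* if $|y_j|\ge\ell$. At the start of $J_i$, for $i<N$, the oracle checks whether the last $M$ gradients were zero. If so, it selects the first unfinished coordinate among $y_1,\dots,y_N$ and shows $-a$ times its unit vector during $J_i$. At all other times before $I_N$ it shows zero.

By induction and (R2), only the most recently selected coordinate can move or have a nonzero partial derivative. Indeed, unselected coordinates, including $y_0,w,z$, remain at zero and have zero partial derivative. A new coordinate is selected only when the previous one is finished and absent from the window. That previous coordinate then receives only zero entries and never moves again. In particular, $\|\nabla f\|\le2\lambda$ during this stage.

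In a quiet block a selection is always made. The selected coordinate starts in $(-\ell,\ell)$ and moves by at least $2\ell$, by Lemma 3(ii). It ends finished and absent from the window, so it stays finished.

By Markov's inequality, with probability at least $0.8$ there are at least $(N-1)/2\ge N/4$ quiet blocks among $I_1,\dots,I_{N-1}$. With probability at least $0.7$, this holds and $I_{N-1}$ is quiet. On that event $P\ge2H$, every $y_j$ with $j\ge1$ is zero or finished, and none of them moves again. The function seen from then on is a constant plus $\Gamma$. If the event fails, the oracle returns exact gradients after $I_{N-1}$.

**Step 4: switching on the slope.** During $I_N$, show $-ae_{y_0}$ on $J_N$ and zero elsewhere. If some $\xi_t=1$ in this block, return exact gradients afterwards. Until that happens, $w=0$, $z=0$ and $\|\nabla f\|\le a$.

With total probability at least $0.6$, Step 3 succeeds and $I_N$ is quiet. Then, after step $t^*$, the window is zero, $w=0$, $z=0$ and $|y_0|\ge2\ell$. The coordinate $y_0$ never moves again, and the last term of $\Gamma$ has disappeared. We condition on this event.

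**Step 5: the descent.** After time $t^*$, use the chain oracle. Whenever $r\le R_2$, it returns exactly $-\pi_S(r)e_w$, for every $z$.

By Step 1, the first $M$ inputs are $-ae_w$, and they bring $r$ to $\bar w_{t^*+M+1}$. At that time the run has the same position and the same window as the comparison run. By (R1), the two agree until time $t_1$, when $r>R_2$.

The $w$-entry of every input lies in $[-3h,0]$, so $w$ moves at most $4Bh$ per step. Lemma 4 gives $r\ge R_2-S=R_1$ at all times $t\ge t_1$. For an Adam-type optimizer the same holds because $w$ never decreases.

If $R_1\le r\le R_2+S'$, then $|\partial_wf|\ge h$. If $r>R_2+S'$, then $\nabla_zf=\nabla Z$, whose norm exceeds $h$ as long as $z_K=0$. By Lemma 2, with overall probability at least $0.3$,

$$\|\nabla f(x_t)\|\ge h\qquad\text{for all }t_1\le t\le T.$$

The error of the window optimizer is therefore at least $h/5$. By (6), $h$ is at least a constant multiple of the bound claimed in (a) or (b), respectively.

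**Step 6: conclusion.** If (6) fails, then $\mathcal B\le C\sqrt\sigma$. In that case take $f=Z$ with $h=c\sqrt\sigma$. By (5), its gap is at most $T$ for small $c$, and Lemma 2 gives error at least $h/2$.

In both cases $h\ge c$, the variance is at most $\sigma^2/4$, and each step has at most two outcomes. The outcomes have norm at most $CT$, because $\lambda/p\le CT$ and $h/q\le h+\sigma^2/h\le CT$. Lemma 1 now gives a problem with noise level $\sigma$ on which the original optimizer has error at least $h/10-\varepsilon_*/T\ge h/20$.

The original optimizer entered only through Lemma 1, here and in (∗). The assertion about i.i.d. problems therefore follows as well. ∎

## Appendix C. Proofs of the Corollaries

Put $E=(2A+1)\varepsilon_*$, so that $\Lambda$ depends only on $A$ and $B$. If $\sigma\ge A'\sqrt M\varepsilon_*$, then

$$\mu/\varepsilon_*\ge\min\big\{A',(A'^2/(2A+1))^{1/3}\big\}.$$

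So we can choose $A'\ge1$, depending only on $A$ and $B$, such that

$$\sigma\ge A'\sqrt M\varepsilon_*\quad\Longrightarrow\quad c\,\mathcal B\ge(2A+1)\sqrt{\sigma\varepsilon_*}\ge A\,\mathcal R(\sigma)+\sqrt{\sigma\varepsilon_*},\tag{9}$$

where $c$ is the constant of Theorem 1.

*Corollary 1.* We may assume $\delta\le1$, so that (4) gives $\mathcal E(\varepsilon_*)\le E$. Take $\sigma=A'\sqrt M\varepsilon_*$. This is admissible when $T\ge BA'^2M$. If $T\ge C'M^{3/2}$, then also $c\sqrt{L\Delta/(BM)}\ge(2A+1)\sqrt{\sigma\varepsilon_*}$, which is needed only outside the Adam-type case. Theorem 1, (9) and (4) give $\delta\sigma\ge\sqrt{\sigma\varepsilon_*}$. That is, $\delta\ge A'^{-1/2}M^{-1/4}$. ∎

*Corollary 2.* The assumption at $s_*$ gives $\mathcal E(\varepsilon_*)\le E$. If $s_*/s\ge A'^2M$, then (9) applies to the noise level $\sigma/\sqrt s$. Theorem 1(a) then contradicts the assumption at $s$. ∎

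*Corollary 3.* Here $E$ has order $T^{-1/2}$, $\Lambda=O(1)$, and $\mu$ has order $\min\{T^{-r/2},T^{-1/6}\}$. Theorem 1(a) gives the lower bound. Theorem 2(b), with $E=\varepsilon_*$ and $1-\theta=C(\log T)/T^r$, gives the upper bound. ∎

## Appendix D. Proof of Theorem 2

The predictable proxy below follows Ward et al. (2019) and Chen et al. (2022). The conversion to an unweighted norm follows the idea of Wang et al. (2023).

Use units $L=1$ and $\Delta=T$, so that $\varepsilon_*=1$ and $\sigma^2\le T$. In both parts, $\alpha\le1$ and $\eta\le1/2$. Write

$$\rho=1-\theta,\qquad \nabla_t=\nabla f(x_t),\qquad V_t=v_t+1,\qquad \Phi_t=g_t/\sqrt{V_t}.$$

Then $V_t=\theta V_{t-1}+\rho(1+\|g_t\|^2)$. Define

$$\hat V_t=\theta V_{t-1}+\rho\big(1+\sigma^2+\|\nabla_t\|^2\big)\ge\mathbb E_tV_t.$$

Let $\mathrm{avg}(\cdot)$ denote $\frac1T\sum_t\mathbb E(\cdot)$, and put $X=\mathrm{avg}\big(\|\nabla_t\|^2/\sqrt{\hat V_t}\big)$.

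**Descent.** Smoothness gives

$$\mathbb E_tf(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla_t\|^2-\alpha\langle\nabla_t,\mathbb E_t\Phi_t\rangle+\eta^2\sigma^2+\alpha^2\mathbb E_t\|\Phi_t\|^2.\tag{10}$$

By the Euclidean triangle inequality,

$$\big|\sqrt{V_t}-\sqrt{\hat V_t}\big|\le\sqrt{\rho\big(\|g_t-\nabla_t\|^2+\sigma^2\big)}.$$

Apply Cauchy–Schwarz, then Young's inequality and $\hat V_t\ge\rho\sigma^2$:

$$\langle\nabla_t,\mathbb E_t\Phi_t\rangle\ge\frac{\|\nabla_t\|^2-\sigma\|\nabla_t\|\sqrt{2\rho\,\mathbb E_t\|\Phi_t\|^2}}{\sqrt{\hat V_t}}\ge\frac{\|\nabla_t\|^2}{2\sqrt{\hat V_t}}-\sigma\sqrt\rho\,\mathbb E_t\|\Phi_t\|^2.\tag{11}$$

**Normalized steps.** We have $\|\Phi_t\|^2\le1/\rho\le T$. So (10) and (11) give the crude bound $\mathbb Ef(x_t)-\inf f\le4T^3$. Since $\|\nabla_t\|^2\le2(f(x_t)-\inf f)$, it follows that $\mathbb EV_T\le10T^3$. Moreover,

$$\rho\|\Phi_t\|^2\le1-\frac{\theta V_{t-1}}{V_t}\le\log\frac{V_t}{\theta V_{t-1}}.$$

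Sum over $t$ and use Jensen's inequality, $\log(1/\theta)\le2\rho$ and $\rho T\ge\log T$. This gives

$$\mathrm{avg}\|\Phi_t\|^2\le2+\frac{\log(10T^3)}{\rho T}\le C.\tag{12}$$

Summing (10) with (11) and (12) yields

$$\eta\,\mathrm{avg}\|\nabla_t\|^2+\alpha X\le C\big(1+\eta^2\sigma^2+\alpha\sigma\sqrt\rho\big).\tag{13}$$

**Removing the weights.** Put $\kappa^2=1+\sigma^2$, $Y_t=\sqrt{V_t+\kappa^2}$ and $\hat Y_t=\sqrt{\hat V_t+\kappa^2}$. Then $\mathbb E_tY_t\le\hat Y_t$ and

$$\hat Y_t^2=\theta Y_{t-1}^2+\rho\big(2\kappa^2+\|\nabla_t\|^2\big).$$

Dividing by $\hat Y_t$ gives

$$\hat Y_t\le\sqrt\theta\,Y_{t-1}+\rho\Big(2\kappa+\|\nabla_t\|^2/\sqrt{\hat V_t}\Big).$$

Sum this, using $1-\sqrt\theta\ge\rho/2$, $Y_0\le\sqrt2\kappa$ and $\rho T\ge1$. We get $\mathrm{avg}\,\hat Y_t\le7\kappa+2X$. By Cauchy–Schwarz,

$$\big(\mathrm{avg}\|\nabla_t\|\big)^2\le X(7\kappa+2X).\tag{14}$$

**Part (a).** With $\eta=0$ and $\alpha=1$, (13) gives $X\le C(1+\sigma\sqrt\rho)$. By (14), the squared error is at most $C(1+\sigma+\sigma^2\sqrt\rho)$.

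**Part (b).** Now $\alpha=1/E$ and $\eta=\sqrt{1+\alpha\mu}/(4\sigma)$. On a problem with noise level $1$, (13) gives $X\le CE$, and (14) gives error at most $CE$.

At noise level $\sigma$ we claim that

$$\eta\,\mathrm{avg}\|\nabla_t\|^2\le C(1+\alpha\mu).\tag{15}$$

If $\mu=\sigma\sqrt\rho$, this follows from (13). Otherwise $\mu^3=\alpha\sigma^2$, so $\alpha^2/\eta\le4\alpha\mu$. In (10), use

$$-\alpha\langle\nabla_t,\mathbb E_t\Phi_t\rangle\le\frac\eta4\|\nabla_t\|^2+\frac{\alpha^2}{\eta}\mathbb E_t\|\Phi_t\|^2$$

in place of (11). Summing and applying (12) proves (15). Therefore $\mathrm{avg}\|\nabla_t\|^2\le C\sigma\sqrt{1+\mu/E}$, and Jensen's inequality completes the proof. ∎
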